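\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{remark}{Comment}[section]
\numberwithin{equation}{section}

\newcommand{\Ep}{\mathrm{E}}
\renewcommand{\Pr}{\mathrm{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\mI}{\mathcal{I}}
\DeclareMathOperator{\str}{str}

\begin{document}

\title[A law of total local correlation]{A law of total local correlation; sharp bounds, uniqueness and an application to omitted variables in bivariate distribution regression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent
Bivariate distribution regression measures sorting by the local Gaussian, or tetrachoric, correlation of two outcomes at a pair of thresholds. We show that the normal-theory formula linking marginal and conditional correlations holds for this measure as a sharp inequality, for every distribution and for covariates of any dimension. Let $r$ bound the local correlation given the covariates. Let $a$ and $b$ bound the local correlation of the two threshold events with any event determined by the covariates, and let $c\ge0$ bound the local correlation between their conditional probabilities. Then the marginal local correlation is at most the maximum of $\alpha\beta c+r\sqrt{(1-\alpha^2)(1-\beta^2)}$ over $\alpha\in[0,a]$ and $\beta\in[0,b]$. Consequently, at each pair of thresholds, the identified set for sorting net of omitted variables with strengths at most $a,b<1$ is exactly the one given by Yule's partial correlation formula. We also show that the Gaussian scale is not arbitrary. Consider continuous local indices that increase strictly with the joint probability and vanish under independence. Increasing transformations of the local correlation are the only ones whose positive upper and negative lower bounds across thresholds are preserved when an independent copy of the outcomes is added.

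\section{Introduction}\label{s:intro}

Pearson (1900) proposed to measure the association of two events by the correlation of a bivariate normal distribution that reproduces their probabilities. Applying his construction at every pair of thresholds gives the local Gaussian representation (LGR) of a joint distribution (Kolev, dos Anjos and Mendes, 2006; Chernozhukov, Fern\'andez-Val and Luo, 2018). Chernozhukov, Fern\'andez-Val, Meier, van Vuuren and Vella (2025), henceforth CFMVV, build bivariate distribution regression (BDR) on the LGR. They use it to separate the dependence between fathers' and children's earnings that is due to covariates from the remainder, which they call sorting and associate with unobservables.

What counts as sorting depends on which covariates are observed. In a linear normal model this dependence is known exactly. Suppose that covariate indices account for shares $\alpha^2$ and $\beta^2$ of the variances of the outcomes, that the indices have correlation $c$, and that the errors have correlation $r$. The correlation of the outcomes is then
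\begin{equation}\label{eq:tau}
\tau(\alpha,\beta,c,r):=\alpha\beta c+r\sqrt{(1-\alpha^2)(1-\beta^2)}.
\end{equation}
This identity contains the partial correlation formula of Yule (1897) and the attenuation formula of Spearman (1904), and it is the basic step of path analysis (Wright, 1921). The LGR, however, is meant for distributions that are not normal. It matches one probability at a time, and the matching at one value of the covariates is unrelated to the matching at another. Other copula families would serve equally well for this purpose, as Chernozhukov, Fern\'andez-Val, Han and W\"uthrich (2024) point out. It is therefore unclear whether local correlations obey any rule like \eqref{eq:tau}, and how much of an estimated sorting parameter an omitted variable could explain. CFMVV examine sensitivity by dropping observed covariates, and they leave endogeneity open.

We prove that \eqref{eq:tau} is the exact worst case over all distributions. If each of its four arguments is replaced by an upper bound on the corresponding local correlations, with $c\ge0$, then the local correlation of the outcomes cannot exceed the largest value allowed by a linear normal model satisfying the same bounds. The outcomes may be discrete, continuous or mixed. The covariates may have any dimension and distribution and may act nonlinearly and nonmonotonically. The bound has a closed form and does not depend on the marginal probabilities, so it is the same in the tails as at the median.

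The inequality yields the identified set, at any given pair of thresholds, for sorting net of omitted variables of bounded strength. It also gives bounds on the counterfactual distributions of BDR. By iteration it extends to many blocks of covariates, and it implies that increasing functions of independent pairs of unobservables inherit any nonnegative upper bound on the local correlations of the pairs. We prove a converse to this last property, which singles out the Gaussian family among continuous local indices of dependence.

Existing sensitivity analyses work on other scales. Frank (2000), Cinelli and Hazlett (2020) and Freidling and Zhao (2023) use the partial correlation algebra of linear projections. Chernozhukov, Cinelli, Newey, Sharma and Syrgkanis (2022) and Thams and Lundborg (2026) bound linear functionals and residual correlations in nonparametric models by variance shares. Comment \ref{c:r2} shows that such shares cannot bound the local correlation uniformly over thresholds. Cornfield et al.\ (1959) and Ding and VanderWeele (2016) use maximal risk ratios, which are infinite for a normal confounder in a probit equation. Altonji, Elder and Taber (2005) vary the correlation in a bivariate probit model, which they take as given.

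Parts of our inequality follow from earlier work. When $r\ge c$, or when the strength of the covariates is unrestricted, it is the noise stability theorem of Borell (1985), in the functional form of Mossel and Neeman (2015), combined with the comparison of Tchen (1980). When $r\le0$, the Gaussian copula is convex in each argument and the argument of M\"uller and Scarsini (2001) applies; see Ansari and R\"uschendorf (2021) and Ansari and Ritter (2024) for related orderings of factor and Markov tree models. The new case is $0<r<c$ with covariates of bounded strength. This is the case that arises when some positive sorting survives conditioning on an omitted variable. Here the copula is concave in each argument, so spreading out one conditional probability can lower the joint probability, and the convex comparison fails. We use Borell's theorem to reduce the covariates to one common factor, and then construct a pair of convex dual functions.

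Section \ref{s:model} defines the objects. Section \ref{s:law} states the inequality. Section \ref{s:functionals} applies it to BDR with omitted variables, and Section \ref{s:unique} treats aggregation and uniqueness. Section \ref{s:numerical} gives numerical examples and Section \ref{s:conclusion} concludes. Proofs are in the Appendix.

\section{Local Correlation and Covariate Strength}\label{s:model}

Let $\Phi$ and $\Phi_2(\cdot,\cdot;r)$ be the standard univariate and bivariate normal distribution functions, and let
$$
\Gamma_r(u,v):=\Phi_2(\Phi^{-1}(u),\Phi^{-1}(v);r),\qquad u,v\in[0,1],\quad r\in[-1,1],
$$
be the Gaussian copula. For $u,v\in(0,1)$, the map $r\mapsto\Gamma_r(u,v)$ increases continuously and strictly from $(u+v-1)^+$ to $\min(u,v)$. The \emph{local correlation} $\rho(A,B)$ of two events with probabilities in $(0,1)$ is the solution of
$$
\Pr(A\cap B)=\Gamma_{\rho(A,B)}(\Pr(A),\Pr(B)).
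$$
Since $\Gamma_{-r}(u,1-v)=u-\Gamma_r(u,v)$, complementing one event changes its sign. We read the statement $\rho(A,B)\le r$ as $\Pr(A\cap B)\le\Gamma_r(\Pr(A),\Pr(B))$, which holds automatically if either event has probability zero or one. Lower bounds are read in the same way.

The LGR of two outcomes $(Y,W)$ takes $A=\{Y\le y\}$ and $B=\{W\le w\}$. Given covariates $X$, the BDR model specifies it as
\begin{equation}\label{eq:bdr}
F_{Y,W\mid X}(y,w\mid x)=\Phi_2\big(x'\mu_y,x'\nu_w;g(x'\delta_{yw})\big),
\end{equation}
where $g$ is a link function. Our results do not require \eqref{eq:bdr}.

Fix events $A$ and $B$ with probabilities $u,v\in(0,1)$. Let $U$ be a covariate, which like all random elements below takes values in a Polish space, and let
$$
p:=\Pr(A\mid U),\qquad q:=\Pr(B\mid U).
$$
The \emph{strength} of $U$ for $A$ is
$$
\str(A\mid U):=\sup\{\rho(A,S):S\in\sigma(U),\ 0<\Pr(S)<1\}\in[0,1],
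$$
with $\sup\emptyset:=0$. It is unchanged if $A$ is replaced by its complement. For binary $U$ it is the absolute tetrachoric correlation between $U$ and $A$.

Our benchmark is the \emph{normal model} with parameters $(\alpha,\beta,\gamma,r)\in[0,1]^2\times[-1,1]^2$. In this model $U=(Z_1,Z_2)$ and $(N_1,N_2)$ are independent standard bivariate normal vectors with correlations $\gamma$ and $r$, and
\begin{equation}\label{eq:normal}
A=\big\{\sqrt{1-\alpha^2}\,N_1-\alpha Z_1\le\Phi^{-1}(u)\big\},\quad
B=\big\{\sqrt{1-\beta^2}\,N_2-\beta Z_2\le\Phi^{-1}(v)\big\}.
\end{equation}
Here $\Pr(A\cap B\mid U)=\Gamma_r(p,q)$ and $\rho(A,B)=\tau(\alpha,\beta,\gamma,r)$. The events $\{p>s\}$ and $\{q>t\}$ are upper half-lines in $Z_1$ and $Z_2$, so their local correlation is $\gamma$ whenever it is defined.

\begin{lemma}[Interpretation of Strength]\label{l:strength}
(i) In the normal model, $\str(A\mid U)=\alpha$ and $\str(B\mid U)=\beta$.
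(ii) In general, $\str(A\mid U)=\sup_t\rho(A,\{p>t\})$, the supremum being over $t$ with $0<\Pr(p>t)<1$.
(iii) If $U$ is standard normal in $\R^d$ and $p=\Phi(\mu(U))$ for an $L$-Lipschitz function $\mu$, then $\str(A\mid U)\le L/\sqrt{1+L^2}$.
(iv) If $p$ is bounded away from zero and one, then $\str(A\mid U)<1$.
\end{lemma}

By (i), the squared strength extends the latent-variable $R^2$ of McKelvey and Zavoina (1975). By (ii), it depends only on the distribution of $p$. For observed covariates it can therefore be computed from a univariate distribution regression.

\section{A Law of Total Local Correlation}\label{s:law}

\begin{assumption}[Strength and Alignment]\label{a:main}
There are $a,b,c\in[0,1]$ and $\eps_1,\eps_2,\eps_3\ge0$ such that, for all $S\in\sigma(U)$ and $s,t\in\R$:
\begin{enumerate}
\item $\Pr(A\cap S)\le\Gamma_a(u,\Pr(S))+\eps_1$;
\item $\Pr(B\cap S)\le\Gamma_b(v,\Pr(S))+\eps_2$;
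\item $\Pr(p>s,q>t)\le\Gamma_c(\Pr(p>s),\Pr(q>t))+\eps_3$.
\end{enumerate}
\end{assumption}

We say that the assumption holds \emph{exactly} if $\eps_1=\eps_2=\eps_3=0$. It then states that the two strengths are at most $a$ and $b$, and that the local correlation between $p$ and $q$ is at most $c$ at all thresholds. Setting any of $a,b,c$ to one removes the corresponding restriction. A supremum of local correlations is sensitive to rare events, and the tolerances allow such events to be ignored. Define
\begin{equation}\label{eq:R}
R(a,b,c,r):=\max_{\alpha\in[0,a],\ \beta\in[0,b]}\tau(\alpha,\beta,c,r).
\end{equation}

\begin{theorem}[Law of Total Local Correlation]\label{t:law}
Suppose that Assumption \ref{a:main} holds, let $r\in[-1,1]$, and label the events so that $b\le a$.

(i) We have
\begin{equation}\label{eq:law}
\Ep[\Gamma_r(p,q)]\le\Gamma_{R(a,b,c,r)}(u,v)+\eps_1+\eps_2+\eps_3,
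\end{equation}
and
\begin{equation}\label{eq:closed}
R(a,b,c,r)=\begin{cases}
r, & r\ge c,\\[2pt]
abc+r\sqrt{(1-a^2)(1-b^2)}, & r<c,\ \ ra\sqrt{1-b^2}\le cb\sqrt{1-a^2},\\[2pt]
\sqrt{c^2b^2+r^2(1-b^2)}, & r<c,\ \ ra\sqrt{1-b^2}> cb\sqrt{1-a^2}.
\end{cases}
\end{equation}
In particular, if the assumption holds exactly and the local correlation of $A$ and $B$ given $U$ is at most $r$ almost surely, then $\rho(A,B)\le R(a,b,c,r)$.

(ii) For all $u,v,a,b,c,r$, some normal model satisfies the assumption exactly and attains equality in \eqref{eq:law}.

(iii) Suppose that the assumption holds exactly, $0<r<c$ and $ra\sqrt{1-b^2}<cb\sqrt{1-a^2}$. Then equality holds in \eqref{eq:law} if and only if $(p,q)$ has the same distribution as in the normal model with parameters $(a,b,c,r)$.
\end{theorem}

The left side of \eqref{eq:law} has the form of a BDR counterfactual distribution with constant sorting $r$. The theorem thus limits the dependence that covariate composition can add to sorting.

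\begin{remark}[Special Cases]
With $c=1$, the second line of \eqref{eq:closed} is Yule's formula. With $r=0$, the bound is Spearman's product $abc$. The third line does not involve $a$. Thus, for $r\ge0$, a covariate that is weak for just one of the events already satisfies $\rho(A,B)\le\sqrt{r^2+b^2(1-r^2)}$. If a common bound $R$ applies at all thresholds of two continuous outcomes, their copula lies below $\Gamma_R$, so their rank correlation is at most $(6/\pi)\arcsin(R/2)$.
\end{remark}

\begin{remark}[The Sign of $c$]
Stating the restrictions on the Gaussian scale does not by itself make the normal model extremal. Indeed, \eqref{eq:law} can fail when $c<0$. Take $u=v=a=b=1/2$ and $c=r=-1$. Then \eqref{eq:R} equals $-\sqrt3/2$, and the bound would be $1/12$. Let $Z$ be standard normal and $\xi:=\Phi(Z/\sqrt3)-1/2$, so that $\Ep|\xi|=1/6$. Take $U=Z$ and
$$
p=\tfrac12+\tfrac16\,\mathrm{sign}(Z),\qquad q=\tfrac12-\xi\,1\{|\xi|>1/3\}.
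$$
These are conditional expectations of $1/2+\xi$ and $1/2-\xi$, so both strengths are at most $1/2$ by the Neyman--Pearson lemma. They are countermonotone, so (3) holds with $c=-1$. But $p+q-1$ is symmetric, and its absolute value is at least $1/6$, strictly so with positive probability. Hence $\Ep[\Gamma_{-1}(p,q)]=\Ep(p+q-1)^+>1/12$.
\end{remark}

\begin{remark}[Variance Shares]\label{c:r2}
Let $p=q$ take the values $1$, $0$ and $u$ with probabilities $\eta u$, $\eta(1-u)$ and $1-\eta$, and let $A$ and $B$ be independent given $U$. Then $U$ explains a share $\eta$ of the variance of each indicator, while $\Pr(A\cap B)\ge\eta u$. Since $\Gamma_r(u,u)=o(u)$ for every $r<1$, we get $\rho(A,B)\to1$ as $u\to0$, however small $\eta>0$ is.
\end{remark}

Because $R$ does not depend on $(u,v)$, the theorem can be iterated. This gives a path formula for several blocks of covariates.

\begin{corollary}[Several Blocks]\label{c:blocks}
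Let $U_1,\dots,U_n$ be covariates. Suppose that for each $j$, conditionally on almost every value of $(U_1,\dots,U_{j-1})$, Assumption \ref{a:main} holds exactly for $U_j$ with constants $(a_j,b_j,c_j)$. Suppose also that the local correlation of $A$ and $B$ given all the blocks is at most $r$. Then
$$
\rho(A,B)\le\max_{\alpha_j\in[0,a_j],\ \beta_j\in[0,b_j]}\Big\{\sum_{j=1}^n c_j\alpha_j\beta_j\prod_{i<j}\kappa_i+r\prod_{i\le n}\kappa_i\Big\},\quad \kappa_i:=\sqrt{(1-\alpha_i^2)(1-\beta_i^2)},
$$
and the bound is attained.
\end{corollary}

\section{Functionals of Interest with Omitted Variables}\label{s:functionals}

\subsection{Net Sorting and Counterfactual Distributions}
Suppose that $(Y,W,X)$ is observed and $U$ is not. Fix $(y,w)$, and let $A=\{Y\le y\}$ and $B=\{W\le w\}$. Write $u(x)$, $v(x)$ and $\rho(x)$ for their probabilities and local correlation given $X=x$. Under \eqref{eq:bdr} these are $\Phi(x'\mu_y)$, $\Phi(x'\nu_w)$ and $g(x'\delta_{yw})$. In this section $p:=\Pr(A\mid X,U)$ and $q:=\Pr(B\mid X,U)$.

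We call $U$ \emph{admissible} if, conditionally on almost every $X=x$, its strengths for $A$ and $B$ are at most $a$ and $b$, and $-c\le\rho(\{p>s\},\{q>t\})\le c$ for all $s,t$. The last condition is void when $c=1$. The \emph{net sorting} $r(x)$ is the solution of
\begin{equation}\label{eq:net}
\Ep[\Gamma_{r(x)}(p,q)\mid X=x]=F_{Y,W\mid X}(y,w\mid x).
\end{equation}
It equals the local correlation given $(X,U)$ when that correlation does not vary with $U$, and otherwise it lies between the essential infimum and supremum of that correlation. Define
\begin{equation}\label{eq:I}
\mI(\rho):=[-1,1]\cap\left\{\frac{\rho-\alpha\beta\gamma}{\sqrt{(1-\alpha^2)(1-\beta^2)}}:\ \alpha\in[0,a],\ \beta\in[0,b],\ |\gamma|\le c\right\}.
\end{equation}
This is the set of partial correlations that one would report for jointly normal data.

\begin{theorem}[Identified Sets]\label{t:id}
Fix $(y,w)$, $a,b\in[0,1)$ and $c\in[0,1]$. Let $(Y,W,X)$ have any distribution with $u(x),v(x)\in(0,1)$ and $|\rho(x)|<1$ for all $x$.

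(i) For every admissible $U$ and almost every $x$, equation \eqref{eq:net} has a unique solution, and $r(x)\in\mI(\rho(x))$. Conversely, every measurable function with $r(x)\in\mI(\rho(x))$ for all $x$ is the net sorting of some admissible $U$.

(ii) The set $\mI(\rho)$ is a closed interval whose endpoints are nondecreasing in $\rho$. If $c=1$, $b\le a$ and $\rho\ge0$, it equals $[r_L,r_U]\cap[-1,1]$, where
$$
r_U=\frac{\rho+ab}{\sqrt{(1-a^2)(1-b^2)}},\qquad
r_L=\begin{cases}\dfrac{\rho-ab}{\sqrt{(1-a^2)(1-b^2)}}, & \rho a\le b,\\[12pt]
\sqrt{\dfrac{\rho^2-b^2}{1-b^2}}, & \rho a>b.\end{cases}
$$

(iii) For every admissible $U$ and every measurable sorting function $r_0$ with values in $[-1,1]$, the counterfactual probability $\Ep[\Gamma_{r_0(X)}(p,q)]$ lies between
$$
\int\Gamma_{-R(a,b,c,-r_0(x))}(u(x),v(x))\,\dd F_X(x)\quad\text{and}\quad\int\Gamma_{R(a,b,c,r_0(x))}(u(x),v(x))\,\dd F_X(x).
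$$
If $r_0=0$ and $|\rho(x)|+abc\le\sqrt{(1-a^2)(1-b^2)}$ for all $x$, every point of this interval is attained by an admissible $U$.
\end{theorem}

When $c=1$, an omitted variable can therefore explain away a positive local correlation $\rho$ if and only if $ab\ge\rho$. This is a Cornfield condition for sorting. Part (iii) has a simple implementation. CFMVV measure the contribution of sorting by recomputing the joint distribution with the local correlation set to zero. To allow for omitted variables, one sets it to $-abc$ and to $abc$ instead.

The sharpness statements are joint in $x$ but pointwise in $(y,w)$. We do not claim that a single omitted variable attains the bounds at all thresholds.

\subsection{Inference}
No new limit theory is needed for net sorting. Let $[\hat\rho_-,\hat\rho_+]\subset(-1,1)$ be a confidence band for the observed local correlation over a set of values of $(y,w,x)$. Under \eqref{eq:bdr}, such a band can be based on the bootstrap central limit theorem in Lemma 5.1 of CFMVV. By Theorem \ref{t:id}(ii), whenever this band covers $\rho$, the band $[\min\mI(\hat\rho_-),\max\mI(\hat\rho_+)]$ covers the identified set, simultaneously for all $a,b\in[0,1)$ and $c\in[0,1]$.

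\section{Aggregation and Uniqueness}\label{s:unique}

Earnings may be transmitted through many channels, such as ability, wealth and networks. The next result relates the local correlation of the outcomes to that of the channels. It uses only the case $a=b=1$ of Theorem \ref{t:law}, and so it is essentially a consequence of Borell's theorem.

\begin{corollary}[Maximum Principle]\label{c:max}
Let $(\xi_j,\eta_j)$, $j=1,\dots,n$, be independent pairs of random variables, each with local correlation at most $c\in[0,1]$ at all thresholds. Let $Y=G_1(\xi_1,\dots,\xi_n)$ and $W=G_2(\eta_1,\dots,\eta_n)$, where $G_1$ and $G_2$ are measurable and nondecreasing in each argument. Then the local correlation of $(Y,W)$ is at most $c$ at all thresholds.
\end{corollary}

In such a model, a positive local correlation of the outcomes at any one pair of thresholds is a lower bound on the supremum of the local correlations of the channels. This holds without additivity and without knowing $n$.

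We now ask which other indices can be read in this way. A \emph{local index} is a continuous real function $D(u,v,t)$ on
$$
\{(u,v,t):u,v\in(0,1),\ (u+v-1)^+<t<\min(u,v)\}
$$
that is strictly increasing in $t$ and satisfies $D(u,v,uv)=0$. For a pair $(Y,W)$ with a positive density on $\R^2$, let
$$
D_{Y,W}(y,w):=D(F_Y(y),F_W(w),F_{Y,W}(y,w)).
$$
We call $D$ \emph{stable under aggregation} if the following holds for every such pair, an independent copy $(Y',W')$, and every $d>0$. If $D_{Y,W}\le d$ everywhere, then $D_{Y+Y',W+W'}\le d$ everywhere; and if $D_{Y,W}\ge-d$ everywhere, then $D_{Y+Y',W+W'}\ge-d$ everywhere.

\begin{theorem}[Uniqueness of the Gaussian Representation]\label{t:unique}
A local index $D$ is stable under aggregation if and only if there is a continuous and strictly increasing function $h$ with $h(0)=0$ such that
$$
D(u,v,\Gamma_r(u,v))=h(r)\quad\text{for all }u,v\in(0,1),\ r\in(-1,1).
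$$
\end{theorem}

For example, fix $r\in(0,1)$ and let $u=v\to0$. Along $\Gamma_r$, the log odds ratio diverges and the Pearson correlation of the two indicators tends to zero. Neither is a function of $r$, so neither is stable. A related failure of tensorization for the maximal correlation of indicators is due to Bradley; see Drach, Berg, Ordentlich and Shayevitz (2026). Theorem \ref{t:unique} is similar in spirit to the isoperimetric characterization of Gaussian measures by Bobkov and Houdr\'e (1996).

\section{Numerical Illustration}\label{s:numerical}

Table \ref{tab} reports the identified set in Theorem \ref{t:id}(ii) for hypothetical values of the observed local correlation. The entries apply at any pair of thresholds. The last row shows that a variable which is very strong for one outcome removes little sorting if it is weak for the other.

\begin{table}[h]
\caption{Identified set for net sorting, $c=1$}\label{tab}
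\begin{tabular}{cccc}
\toprule
$a$ & $b$ & $\rho=0.2$ & $\rho=0.4$\\
\midrule
0.2 & 0.2 & $[0.167,\ 0.250]$ & $[0.375,\ 0.458]$\\
0.4 & 0.4 & $[0.048,\ 0.429]$ & $[0.286,\ 0.667]$\\
0.5 & 0.5 & $[-0.067,\ 0.600]$ & $[0.200,\ 0.867]$\\
0.8 & 0.1 & $[0.174,\ 0.469]$ & $[0.389,\ 0.804]$\\
\bottomrule
\end{tabular}
\end{table}

Suppose next that $u=v=1/2$ and $\rho=0.2$. Sorting then appears to add $3.2$ percentage points to the probability that father and child are both below the median. With $a=b=0.4$ and $c=1$, Theorem \ref{t:id}(iii) shows that its contribution net of omitted variables can be anywhere from $0.6$ to $5.8$ points.

Finally, consider two groups, such as daughters and sons, with local correlations $0\le\rho^0<\rho^1$. Allow each group its own omitted variable with $b=a$ and $c=1$. The two identified sets are disjoint if and only if $\rho^1-\rho^0>2a^2$. A smaller gap is compatible with equal net sorting.

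\section{Conclusion}\label{s:conclusion}

The local correlation in BDR is defined one threshold and one covariate value at a time. Nevertheless, under bounds on covariate strength and a nonnegative bound on alignment, it satisfies the composition formula of the linear normal model as a sharp inequality. This gives a closed-form sensitivity analysis for sorting that places no parametric model on the omitted variables. Stability under aggregation gives a reason to prefer the Gaussian representation to other local indices. Two questions remain open: the sharp bound when $c$ and $r$ are both negative, and the identified set for net sorting jointly across thresholds.

\appendix
\section{Proofs}

\subsection{Notation and Auxiliary Results}
Throughout, $Z$ and $N$ are independent standard normal variables. We use two published inequalities.

\medskip\noindent\emph{Noise stability} (Borell, 1985; Mossel and Neeman, 2015). Let $(E_1,E_2)$ be standard bivariate normal with correlation $r\in[0,1]$, and let $h_1,h_2:\R\to[0,1]$ be measurable. Then
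\begin{equation}\label{eq:borell}
\Ep[\Gamma_r(h_1(E_1),h_2(E_2))]\le\Gamma_r(\Ep h_1(E_1),\Ep h_2(E_2)).
\end{equation}
The cases $r=0$ and $r=1$ are elementary.

\medskip\noindent\emph{Isoperimetry} (Borell, 1975). If $U$ is standard normal in $\R^d$, $K$ is a Borel set and $s\ge0$, then
\begin{equation}\label{eq:iso}
\Pr(\mathrm{dist}(U,K)\le s)\ge\Phi\big(\Phi^{-1}(\Pr(U\in K))+s\big).
\end{equation}

For $a\in[0,1]$, let
$$
f_{u,a}(z):=\Pr\big(\sqrt{1-a^2}\,N-az\le\Phi^{-1}(u)\big).
$$
This function is nondecreasing, and in the normal model $p=f_{u,\alpha}(Z_1)$ and $q=f_{v,\beta}(Z_2)$. Since $\sqrt{1-a^2}N-aZ$ and $-Z$ have correlation $a$,
\begin{equation}\label{eq:lorenz}
\Ep\big[f_{u,a}(Z)1\{Z>\Phi^{-1}(1-m)\}\big]=\Gamma_a(u,m),\qquad m\in[0,1].
\end{equation}
In particular, $m\mapsto\Gamma_a(u,m)$ is concave. Let $Q_p$ and $Q_q$ be the quantile functions of $p$ and $q$, and set $f_1:=Q_p\circ\Phi$ and $f_2:=Q_q\circ\Phi$. These functions are nondecreasing, and $f_1(Z)$ and $f_2(Z)$ are distributed as $p$ and $q$. Finally, let
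$$
\Lambda(m):=\int_{1-m}^1Q_p(s)\,\dd s=\Ep\big[f_1(Z)1\{Z>\Phi^{-1}(1-m)\}\big].
$$

\begin{lemma}[Rearrangement]\label{l:rearr}
For $a\in[0,1]$ and $\eps\ge0$, the following are equivalent:
\begin{enumerate}
\item[(a)] $\Pr(A\cap S)\le\Gamma_a(u,\Pr(S))+\eps$ for all $S\in\sigma(U)$;
\item[(b)] the same inequality holds for all $S=\{p>t\}$, $t\in\R$;
\item[(c)] $\Lambda(m)\le\Gamma_a(u,m)+\eps$ for all $m\in[0,1]$;
\item[(d)] $\Ep[h(Z)(f_1-f_{u,a})(Z)]\le\eps$ for all nondecreasing $h:\R\to[0,1]$.
\end{enumerate}
\end{lemma}

\begin{proof}
Clearly (a) implies (b). Under (b), the inequality extends to $S=\{p\ge t\}$ by taking limits. Given $m\in(0,1)$, let $t=Q_p(1-m)$, $m_0=\Pr(p>t)$ and $m_1=\Pr(p\ge t)$, so that $m_0\le m\le m_1$. The function $\Lambda$ is affine on $[m_0,m_1]$, with endpoint values $\Pr(A\cap\{p>t\})$ and $\Pr(A\cap\{p\ge t\})$. Thus $\Lambda-\Gamma_a(u,\cdot)$ is convex on this interval and at most $\eps$ at its endpoints. It also vanishes at $m=0$ and $m=1$, which gives (c). Next, (c) implies (a) because $\Pr(A\cap S)=\Ep[p1_S]\le\Lambda(\Pr(S))$. By \eqref{eq:lorenz}, (c) is (d) for indicators of upper half-lines. The general case of (d) follows from $h=\int_0^11\{h>t\}\,\dd t$.
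\end{proof}

\subsection{Proof of Lemma \ref{l:strength}}
(i) Here $f_1=f_{u,\alpha}$ almost everywhere, so $\str(A\mid U)\le\alpha$ by Lemma \ref{l:rearr}. The set $S=\{Z_1>0\}$ gives equality. The same argument applies to $B$.

(ii) This is the equivalence of (a) and (b) with $\eps=0$, noting that $\rho(A,\{p>t\})\ge0$.

(iii) Let $Q$ be the quantile function of $\mu(U)$. Applying \eqref{eq:iso} to $K=\{\mu\le Q(\Phi(z))\}$ gives $Q(\Phi(z+s))\le Q(\Phi(z))+Ls$. Thus $\Phi^{-1}\circ f_1$ is $L$-Lipschitz. For $a=L/\sqrt{1+L^2}$, the function $\Phi^{-1}\circ f_{u,a}$ is affine with slope $L$. Hence $f_1-f_{u,a}$ is nonnegative to the left of some point of $[-\infty,\infty]$ and nonpositive to its right. Since $(f_1-f_{u,a})(Z)$ has mean zero, its integral over every upper half-line is nonpositive. This is (c) with $\eps=0$.

(iv) Choose $0<\eta<\min(u,1-u)$ with $\eta\le p\le1-\eta$. Then
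$$
\Lambda(m)\le\ell(m):=\min\{(1-\eta)m,\ u-\eta(1-m)\}.
$$
The function $\ell$ has a single kink $m_0\in(0,1)$, and $\ell(m_0)<\min(u,m_0)$. Choose $a\in[0,1)$ with $\Gamma_a(u,m_0)\ge\ell(m_0)$. The concave function $\Gamma_a(u,\cdot)$ agrees with $\ell$ at $0$ and $1$, so it dominates $\ell$, and (c) holds with $\eps=0$. \qed

\subsection{Proof of Theorem \ref{t:law}}
Let $R^*$ denote the right side of \eqref{eq:closed}. Steps 1--6 prove \eqref{eq:law} with $R^*$ in place of $R$, and show that $R^*=\tau(\alpha,\beta,c,r)$ for some $(\alpha,\beta)\in[0,a]\times[0,b]$. Steps 7 and 8 complete the proof.

\medskip\noindent\textsc{Step 1.} (Reduction to a Gaussian copula for $(p,q)$). Let $(Z_1,Z_2)$ be standard bivariate normal with correlation $c$, and write
$$
J(h_1,h_2):=\Ep[\Gamma_r(h_1(Z_1),h_2(Z_2))].
$$
Let $(V_1,V_2)$ have distribution function $\Gamma_r$ and be independent of everything else. Then
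\begin{equation}\label{eq:fubini}
\Ep[\Gamma_r(p,q)]=\Pr(V_1<p,V_2<q)=\int\Pr(p>s,q>t)\,\dd\Gamma_r(s,t).
\end{equation}
Since $f_1$ and $f_2$ are nondecreasing,
$$
\Pr(f_1(Z_1)>s,f_2(Z_2)>t)=\Gamma_c(\Pr(p>s),\Pr(q>t)).
$$
Applying \eqref{eq:fubini} to both pairs and using Assumption \ref{a:main}(3), we obtain
\begin{equation}\label{eq:step1}
\Ep[\Gamma_r(p,q)]\le J(f_1,f_2)+\eps_3.
\end{equation}

\medskip\noindent\textsc{Step 2.} (The case $r\ge c$). Assumption \ref{a:main}(3) remains true when $c$ is raised to $r$. Then \eqref{eq:step1} and \eqref{eq:borell} give the bound $\Gamma_r(u,v)+\eps_3$, and $R^*=r=\tau(0,0,c,r)$.

\medskip\noindent\textsc{Step 3.} (The case $r<c$ and $r\le0$). Here $R^*=\tau(a,b,c,r)$. By continuity we may assume $r>-1$. The derivative
\begin{equation}\label{eq:deriv}
\partial_1\Gamma_r(s,t)=\Pr(V_2\le t\mid V_1=s)=\Phi\left(\frac{\Phi^{-1}(t)-r\Phi^{-1}(s)}{\sqrt{1-r^2}}\right),
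\end{equation}
taken one-sided on the boundary, lies in $[0,1]$ and is nondecreasing in both arguments. Convexity in $s$ gives
$$
J(f_1,f_2)-J(f_{u,a},f_2)\le\Ep[h(Z_1)(f_1-f_{u,a})(Z_1)],
$$
where
$$
h(z):=\Ep\big[\partial_1\Gamma_r\big(f_1(z),f_2(cz+\sqrt{1-c^2}N)\big)\big].
$$
Since $c\ge0$, the function $h$ is nondecreasing with values in $[0,1]$. The difference is therefore at most $\eps_1$ by Lemma \ref{l:rearr}. The same argument in the second coordinate gives $J(f_{u,a},f_2)\le J(f_{u,a},f_{v,b})+\eps_2$. Finally, $J(f_{u,a},f_{v,b})=\Gamma_{R^*}(u,v)$ by \eqref{eq:normal}.

\medskip\noindent\textsc{Step 4.} (The case $0<r<c$: extraction of a common factor). Assume until the end of Step 6 that $0<b<1$. Define
$$
\lambda_2:=\frac{b}{\sqrt{1-b^2}},\qquad
\lambda_1:=\min\left\{\frac{a}{\sqrt{1-a^2}},\ \frac{c\lambda_2}{r}\right\},\qquad
a_*:=\frac{\lambda_1}{\sqrt{1+\lambda_1^2}},
$$
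with $1/0=\infty$. Then $0<\lambda_2\le\lambda_1<\infty$ and $a_*\le a$. We have $a_*=a$ in the second line of \eqref{eq:closed} and $\lambda_1=c\lambda_2/r$ in the third. In both cases substitution gives
\begin{equation}\label{eq:Rstar}
R^*=\tau(a_*,b,c,r)=\frac{r+c\lambda_1\lambda_2}{\sqrt{(1+\lambda_1^2)(1+\lambda_2^2)}}.
\end{equation}

The continuous function
$$
\omega\mapsto\sqrt{(\lambda_1^2-\omega^2)(\lambda_2^2-\omega^2)}+r\omega^2
$$
equals $\lambda_1\lambda_2\ge c\lambda_1\lambda_2$ at $\omega=0$, and equals $r\lambda_2^2<c\lambda_1\lambda_2$ at $\omega=\lambda_2$. Hence there is $\omega\in[0,\lambda_2)$ such that, with $l_i:=\sqrt{\lambda_i^2-\omega^2}$,
\begin{equation}\label{eq:omega}
l_1l_2+r\omega^2=c\lambda_1\lambda_2.
\end{equation}
Note that $l_1\ge l_2>0$. Using \eqref{eq:omega},
\begin{equation}\label{eq:signs}
l_1-rl_2>0,\qquad l_1(l_2-rl_1)=\lambda_1(c\lambda_2-r\lambda_1)\ge0.
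\end{equation}

Let $(E_1,E_2)$ be standard bivariate normal with correlation $r$, independent of $Z$. By \eqref{eq:omega}, the pair in Step 1 can be realized as
$$
Z_i=(l_iZ+\omega E_i)/\lambda_i,\qquad i=1,2.
$$
Let $\tilde f_i(z):=\Ep[f_i(Z_i)\mid Z=z]$, which is nondecreasing. Applying \eqref{eq:borell} conditionally on $Z$ yields
\begin{equation}\label{eq:step4}
J(f_1,f_2)\le\Ep[\Gamma_r(\tilde f_1(Z),\tilde f_2(Z))].
\end{equation}
Let $f_1^*:=f_{u,a_*}$ and $f_2^*:=f_{v,b}$. Then $f_i^*(z)=\Phi(k_i+\lambda_iz)$, where $k_1:=\sqrt{1+\lambda_1^2}\,\Phi^{-1}(u)$ and $k_2:=\sqrt{1+\lambda_2^2}\,\Phi^{-1}(v)$. Their smoothed versions are
$$
\tilde f_i^*(z):=\Ep[f_i^*(Z_i)\mid Z=z]=\Phi\left(\frac{k_i+l_iz}{\sqrt{1+\omega^2}}\right).
$$

\medskip\noindent\textsc{Step 5.} (Convex dual functions).\footnote{The functions below are Kantorovich potentials for the comonotone coupling. Convex potentials are a standard way to certify optimality under a convex order constraint; see, for example, Dworczak and Martini (2019). What needs proof is that these potentials are convex, although $\Gamma_r$ is concave in each argument.}
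The map $T:=\tilde f_2^*\circ(\tilde f_1^*)^{-1}$ extends to an increasing homeomorphism of $[0,1]$. With $(V_1,V_2)$ as in Step 1, define
$$
\psi_1(s):=\Pr(V_1\le s,\ V_2\le T(V_1)),\qquad\psi_2(t):=\Pr(V_2\le t,\ V_2>T(V_1)).
$$
Splitting the event $\{V_1\le s,V_2\le t\}$ according to whether $V_2\le T(V_1)$ gives
\begin{equation}\label{eq:dual}
\Gamma_r(s,t)\le\psi_1(s)+\psi_2(t),\qquad s,t\in[0,1].
\end{equation}
Equality holds when $t=T(s)$, because both defining events are then contained in $\{V_1\le s,V_2\le t\}$. By \eqref{eq:deriv}, which is valid for all $|r|<1$, and its symmetric counterpart,
\begin{align*}
\psi_1'(\tilde f_1^*(z))&=\Phi\left(\frac{k_2-rk_1+(l_2-rl_1)z}{\sqrt{(1+\omega^2)(1-r^2)}}\right),\\
\psi_2'(\tilde f_2^*(z))&=\Phi\left(\frac{k_1-rk_2+(l_1-rl_2)z}{\sqrt{(1+\omega^2)(1-r^2)}}\right).
\end{align*}
By \eqref{eq:signs}, both derivatives are nondecreasing. They extend continuously to $[0,1]$ and take values in $[0,1]$. The function $\psi_2$ is strictly convex. The function $\psi_1$ is strictly convex if $r\lambda_1<c\lambda_2$, and linear if $r\lambda_1=c\lambda_2$.

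\medskip\noindent\textsc{Step 6.} (Conclusion for $0<r<c$). We claim that
\begin{equation}\label{eq:claim}
\Ep[\psi_i(\tilde f_i(Z))]\le\Ep[\psi_i(\tilde f_i^*(Z))]+\eps_i,\qquad i=1,2.
\end{equation}
If $i=1$ and $a_*<a$, then $\psi_1$ is linear and both arguments have mean $u$, so the claim holds. In the other cases, convexity and iterated expectations give
\begin{align}
\Ep[\psi_i(\tilde f_i(Z))-\psi_i(\tilde f_i^*(Z))]
&\le\Ep[\psi_i'(\tilde f_i(Z))(\tilde f_i-\tilde f_i^*)(Z)]\label{eq:tangent}\\
&=\Ep[\psi_i'(\tilde f_i(Z))(f_i-f_i^*)(Z_i)]=\Ep[h_i(Z_i)(f_i-f_i^*)(Z_i)],\nonumber
\end{align}
where $h_i(z):=\Ep[\psi_i'(\tilde f_i(Z))\mid Z_i=z]$. The function $\psi_i'\circ\tilde f_i$ is nondecreasing with values in $[0,1]$, and $(Z,Z_i)$ is normal with correlation $l_i/\lambda_i>0$. Hence $h_i$ is also nondecreasing with values in $[0,1]$. In these cases $f_i^*$ is $f_{u,a}$ or $f_{v,b}$, so Lemma \ref{l:rearr} bounds the last expression by $\eps_i$. This proves \eqref{eq:claim}.

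Combine \eqref{eq:step4}, \eqref{eq:dual} and \eqref{eq:claim}, and then use the equality case of \eqref{eq:dual}. This gives
$$
J(f_1,f_2)\le\Ep[\Gamma_r(\tilde f_1^*(Z),\tilde f_2^*(Z))]+\eps_1+\eps_2.
$$
Let $(N_1,N_2)$ be standard bivariate normal with correlation $r$, independent of $Z$. The expectation on the right equals
$$
\Pr\big(\sqrt{1+\omega^2}\,N_1-l_1Z\le k_1,\ \sqrt{1+\omega^2}\,N_2-l_2Z\le k_2\big).
$$
The two normal variables have variances $1+\lambda_1^2$ and $1+\lambda_2^2$. Their covariance is $r(1+\omega^2)+l_1l_2=r+c\lambda_1\lambda_2$. By \eqref{eq:Rstar}, the probability is $\Gamma_{R^*}(u,v)$, and \eqref{eq:step1} gives the result.

Two boundary cases remain. If $b=1$, then $a=1$ and $R^*=c=\tau(1,1,c,r)$. The bound follows from $\Gamma_r\le\Gamma_c$ and Step 2. If $b=0$, then $R^*=r=\tau(0,0,c,r)$. Apply the result just proved with the strength bounds $(\max(a,\eta),\eta)$ and let $\eta\downarrow0$. Both $\lambda_1$ and $\lambda_2$ tend to zero, so \eqref{eq:Rstar} tends to $r$.

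\medskip\noindent\textsc{Step 7.} (Sharpness and the closed form). The previous steps show that $R^*\le R$. By Lemma \ref{l:strength}(i), the normal model with parameters $(\alpha,\beta,c,r)$ satisfies Assumption \ref{a:main} exactly whenever $\alpha\le a$ and $\beta\le b$. In that model $\Ep[\Gamma_r(p,q)]=\Gamma_{\tau(\alpha,\beta,c,r)}(u,v)$. The inequality already proved thus implies $\tau(\alpha,\beta,c,r)\le R^*$. Hence $R=R^*$, and a maximizer in \eqref{eq:R} gives equality. The last claim of (i) follows by integrating $\Pr(A\cap B\mid U)\le\Gamma_r(p,q)$. This proves (i) and (ii).

\medskip\noindent\textsc{Step 8.} (Equality). Under the conditions of (iii), we have $0<b\le a<1$ and $a_*=a$, and both $\psi_i$ are strictly convex. Equality in \eqref{eq:law} forces equality in \eqref{eq:tangent}, so $\tilde f_i(Z)=\tilde f_i^*(Z)$ almost surely. That is, $\Ep[(f_i-f_i^*)(Z_i)\mid Z]=0$. It follows that $f_i=f_i^*$ almost everywhere. This is immediate if $\omega=0$, and otherwise follows from completeness of the normal location family.

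Equality in \eqref{eq:law} also forces equality in \eqref{eq:step1}. The function
$$
\Gamma_c(\Pr(p>s),\Pr(q>t))-\Pr(p>s,q>t)
$$
is nonnegative and right-continuous, and its integral against the positive density of $\Gamma_r$ is zero. It therefore vanishes on $(0,1)^2$, so $(p,q)$ is distributed as $(f_{u,a}(Z_1),f_{v,b}(Z_2))$. The converse follows from Step 7. \qed

\subsection{Proof of Corollary \ref{c:blocks}}
Let $p_j$ and $q_j$ be the probabilities of $A$ and $B$ given $U_1,\dots,U_j$. Set $R_{n+1}:=r$ and $R_j:=R(a_j,b_j,c_j,R_{j+1})$. We show by backward induction that
$$
\Pr(A\cap B\mid U_1,\dots,U_j)\le\Gamma_{R_{j+1}}(p_j,q_j)\quad\text{almost surely}.
$$
This is assumed for $j=n$. To pass from $j$ to $j-1$, take expectations given $U_1,\dots,U_{j-1}$ and apply \eqref{eq:law} to the conditional distribution. Where $p_{j-1}$ or $q_{j-1}$ is zero or one, the required inequality is automatic. For $j=0$ we obtain $\rho(A,B)\le R_1$. Since each $\kappa_j$ is nonnegative, the nested maxima that define $R_1$ equal the joint maximum in the statement.

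For attainment, take maximizers $(\alpha_j,\beta_j)$. Let $U_j=(Z_{1j},Z_{2j})$ and $(N_{1,n+1},N_{2,n+1})$ be independent standard bivariate normal vectors with correlations $c_j$ and $r$. Define recursively
$$
N_{1j}=\sqrt{1-\alpha_j^2}\,N_{1,j+1}-\alpha_jZ_{1j},\qquad N_{2j}=\sqrt{1-\beta_j^2}\,N_{2,j+1}-\beta_jZ_{2j},
$$
and let $A=\{N_{11}\le\Phi^{-1}(u)\}$ and $B=\{N_{21}\le\Phi^{-1}(v)\}$. Given the earlier blocks, each stage is a normal model, possibly with a degenerate event, so the hypotheses hold. The correlation of $(N_{11},N_{21})$ is $R_1$. \qed

\subsection{Proof of Theorem \ref{t:id}}
We argue conditionally on $X=x$ and drop $x$ from the notation. For fixed $r$, the continuous function $\tau$ maps $[0,a]\times[0,b]\times[-c,c]$ onto the interval $[-R(a,b,c,-r),R(a,b,c,r)]$. Hence
\begin{equation}\label{eq:Ialt}
\mI(\rho)=\{r\in[-1,1]:-R(a,b,c,-r)\le\rho\le R(a,b,c,r)\}.
\end{equation}
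An admissible $U$ satisfies Assumption \ref{a:main} exactly for $(A,B)$. It also does so for $(A,B^c)$. Indeed, strength is unchanged by complementation, and the bound $\rho(\{p>s\},\{q>t\})\ge-c$ extends to $\{q\ge t\}$ by taking limits. Apply Theorem \ref{t:law} to $(A,B)$ with $r$, and to $(A,B^c)$ with $-r$. For every $r\in[-1,1]$, this gives
\begin{equation}\label{eq:twosided}
\Gamma_{-R(a,b,c,-r)}(u,v)\le\Ep[\Gamma_r(p,q)]\le\Gamma_{R(a,b,c,r)}(u,v).
\end{equation}

(i) If $\Pr(p=1)>0$, then $\rho(A,\{p=1\})=1$. If $\Pr(p=0)>0$, then $\rho(A,\{p>0\})=1$. Both are excluded by $a<1$, and likewise for $q$. Thus $r\mapsto\Ep[\Gamma_r(p,q)]$ increases continuously and strictly from $\Ep(p+q-1)^+$ to $\Ep\min(p,q)$. These values bracket $\Pr(A\cap B)$, so \eqref{eq:net} has a unique solution. It belongs to $\mI(\rho)$ by \eqref{eq:Ialt} and \eqref{eq:twosided}.

Conversely, let $r(x)\in\mI(\rho(x))$. Choose $(\alpha,\beta,\gamma)(x)$ in the box with $\tau(\alpha,\beta,\gamma,r(x))=\rho(x)$. The lexicographically smallest solution is a measurable choice. In the normal model with these parameters and probabilities $u(x),v(x)$, the two indicators have the same distribution as $(1_A,1_B)$ given $X=x$. Given $(Y,W,X)$, draw $U$ from that model's conditional distribution of $(Z_1,Z_2)$ given the observed values of the indicators. This leaves the distribution of $(Y,W,X)$ unchanged. Given $X=x$, the triple $(1_A,1_B,U)$ follows the normal model. Hence $U$ is admissible and has net sorting $r(x)$.

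(ii) Since $a,b<1$, the function $r\mapsto R(a,b,c,r)$ is continuous and strictly increasing. Also $\rho\in\mI(\rho)$. The first claim now follows from \eqref{eq:Ialt}.

Let $c=1$, $b\le a$ and $\rho\ge0$. The ratio in \eqref{eq:I} is largest at $(\alpha,\beta,\gamma)=(a,b,-1)$, which gives $r_U$. The lower endpoint is the smallest $r\ge-1$ with $R(a,b,1,r)\ge\rho$. Equating the second line of \eqref{eq:closed} to $\rho$ gives the first expression for $r_L$, and the condition for that line reduces to $\rho a\le b$. Equating the third line to $\rho$ gives the second expression, and its condition reduces to $\rho a>b$. In each case the resulting value is below one.

(iii) The bounds follow by integrating \eqref{eq:twosided} with $r=r_0(x)$. When $r_0=0$, we have $R(a,b,c,0)=abc$. For $\gamma\in[-c,c]$, use the construction in (i) with $(\alpha,\beta)=(a,b)$ and
$$
r(x)=\frac{\rho(x)-ab\gamma}{\sqrt{(1-a^2)(1-b^2)}},
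$$
which lies in $[-1,1]$ by hypothesis. Then $\Ep[pq]=\int\Gamma_{ab\gamma}(u(x),v(x))\,\dd F_X(x)$. This is continuous in $\gamma$ and equals the two bounds at $\gamma=\pm c$. \qed

\subsection{Proof of Corollary \ref{c:max}}
Take $A=\{Y\le y\}$, $B=\{W\le w\}$ and $U_j=(\xi_j,\eta_j)$, and condition on $U_1,\dots,U_{j-1}$. By independence and monotonicity, $p_j$ is a nonincreasing function of $\xi_j$, and $q_j$ is a nonincreasing function of $\eta_j$. The events $\{p_j>s\}$ and $\{q_j>t\}$ are therefore lower half-lines in $\xi_j$ and $\eta_j$. Their local correlation is at most $c$, by hypothesis for closed half-lines and by taking limits for open ones. Given all the blocks, $A$ and $B$ are determined, so the last hypothesis of Corollary \ref{c:blocks} holds with $r=c$. Apply that corollary with $a_j=b_j=1$ and $c_j=c$. Since $R(1,1,c,c)=c$, its bound equals $c$. \qed

\subsection{Proof of Theorem \ref{t:unique}}
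Suppose that $D$ has the stated form, and let $d>0$. The inequality $D\le d$ is equivalent to $\rho\le c$, where $c:=\sup\{r:h(r)\le d\}\in(0,1]$. Corollary \ref{c:max} shows that this bound is preserved. For the lower bound, apply the same argument to $(Y,-W)$.

Conversely, let $D$ be stable. Fix $u_0,v_0,r_0\in(0,1)$ and let $d:=D(u_0,v_0,\Gamma_{r_0}(u_0,v_0))>0$. Let $\mathcal K$ be the set of distributions on $\R^2$ with a positive density, standard normal marginals, and $D_{Y,W}\le d$ everywhere. It contains the independent distribution. Let $r^*\ge0$ be the supremum of the Pearson correlation over $\mathcal K$.

Take a member of $\mathcal K$ with correlation $\gamma$, which lies in $(-1,1)$. Sums of independent copies again have positive densities. By stability and induction, the sum of $2^n$ copies has index at most $d$ everywhere, and the same is true after division by $2^{n/2}$. The central limit theorem and continuity of $D$ give
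$$
D(u,v,\Gamma_\gamma(u,v))\le d\quad\text{for all }u,v\in(0,1).
$$
At $(u_0,v_0)$ this implies $\gamma\le r_0$. Hence $r^*\le r_0<1$, and by continuity the display also holds with $\gamma=r^*$.

Suppose that it is strict for $\gamma=r^*$ at some $(u_1,v_1)$. It is then strict, uniformly, on a compact neighborhood of that point in $(0,1)^2$. Let $\zeta\ge0$ be a nonzero smooth function on $\R^2$ supported in the preimage of this neighborhood under $(\Phi,\Phi)$. For small $\delta>0$, the function
$$
\Phi_2(y,w;r^*)+\delta\zeta(y,w)
$$
is a distribution function with standard normal marginals and a positive density, and its index is at most $d$ everywhere. It thus belongs to $\mathcal K$. Integrating by parts, its correlation is $r^*+\delta\iint\zeta>r^*$, which is a contradiction.

We conclude that $D(u,v,\Gamma_{r^*}(u,v))=d$ for all $u,v$. Evaluating at $(u_0,v_0)$ shows that $r^*=r_0$. Hence $D(u,v,\Gamma_r(u,v))$ does not depend on $(u,v)$ when $r>0$. For $r<0$, apply this conclusion to $-D(u,1-v,u-t)$, which is again a stable local index. For $r=0$ the value is zero. The resulting function $h$ inherits continuity and strict monotonicity from $D$. \qed

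\end{document}
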